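# When Natural Gradient Flows Converge in the Unregularized Wasserstein GAN over Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous gradient play cycles in finite bilinear games, and the Wasserstein GAN is bilinear in the generator's density and the critic. We show that with continuous data it can nevertheless converge globally. We study continuous-time natural gradient descent-ascent over densities and exactly 1-Lipschitz critics on a compact convex domain, without regularization, averaging or optimism.

For the Natural Hidden Gradient flow of Mladenovic et al. (2022) and a positive continuous data density, we find an exact criterion, valid at every learning-rate ratio. The last iterate converges in Wasserstein distance from every initialization *if and only if the data density is not constant on any nonempty open set*. For densities of finite type, including nonconstant analytic ones, the rate is polynomial, with a small exponent that depends only on the type.

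For the Fisher geometry, in which the generator follows the replicator dynamics, cycles occur at every ratio. We prove that tilting the critic's metric by a factor of at most two restores global convergence. This holds for every nondegenerate data distribution with compact convex support, every initialization with bounded log-density ratio, and every learning-rate ratio above a finite threshold.

## 1 Introduction

Mladenovic, Sakos, Gidel and Piliouras (2022) proposed to train Generative Adversarial Networks (GANs) in a geometry adapted to their hidden convex-concave structure. They examined the $L^2$ geometry of the players' outputs, which gives the *Natural Hidden Gradient* (NHG) flow, and the Fisher geometry, which gives the replicator dynamics. For overparametrized models on a finite sample, they proved that the distance to equilibrium never increases under NHG. It decreases when the hidden payoff is strictly convex-concave.

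Their motivating application falls outside the second statement, because a GAN payoff is linear in the generator's density. The Wasserstein GAN (WGAN) is linear in the critic as well, so the distance to equilibrium is conserved whenever no constraint is active. One would expect endless rotation.

This expectation overlooks an interaction between the geometry and the Lipschitz constraint. Under NHG, the generator's error and the critic's value at a point $x$ form an oscillator whose frequency is proportional to $1/p(x)$, where $p$ is the data density. Neighboring oscillators drift out of phase, which steepens the critic. The critic then meets the Lipschitz constraint, and the constraint absorbs energy. An oscillation can survive only if it stays synchronized across space forever.

**Our contributions.** We turn this mechanism into global last-iterate convergence theorems. All of them concern continuous time and exact projection onto the constraints.

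- For positive continuous data densities, NHG converges from every initialization exactly when the density has no plateau (Theorem 2). The learning-rate ratio is arbitrary.
- For densities of finite type, the Wasserstein error is $O((1/t+\varepsilon)^\alpha)$ for some $\alpha>0$ (Theorem 3). Here $\varepsilon$ is the approximation error of a convex model class with bounded densities, which may be finite-dimensional. For the full class, $\varepsilon=0$.
- For nonlinear models with full-rank Jacobians on a finite sample, the residual oscillation is bounded by the distance between samples of different density (Theorem 1).
- A replicator generator can cycle against the NHG critic (Proposition 2). Against a tilted critic it converges from every initialization with bounded log-density ratio, provided the data have compact convex support and the learning-rate ratio exceeds a threshold set by their spread (Theorem 4). The proof rests on a rigidity theorem for a continuum of coupled nonlinear oscillators.

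## 2 Related Work

Last-iterate guarantees in hidden games have relied on strict or strong monotonicity (Flokas et al., 2021; Mladenovic et al., 2022; Sakos et al., 2023; D'Orazio et al., 2025). For merely monotone games, Sakos et al. control a time average. In finite zero-sum games with an interior equilibrium, the replicator dynamics are recurrent (Mertikopoulos et al., 2018).

For WGANs, Nagarajan & Kolter (2017) and Mescheder et al. (2018) give nonconvergent examples. Delgadino et al. (2024) find periodic behavior in a toy model with weight clipping, and expect it for their general mean-field system. These works use parameter-space geometries, so their examples do not conflict with our theorems. Positive results over distributions typically use averaging or entropy (Hsieh et al., 2019; Domingo-Enrich et al., 2020), or keep the discriminator optimal (Huang & Zhang, 2023). Even with entropy, mean-field descent-ascent can oscillate (Mourrat & Pillaud-Vivien, 2026), although local stability results are available (Seo et al., 2026; An & Wang, 2026). We know of no earlier global last-iterate theorem for simultaneous play in the unregularized WGAN over all Lipschitz critics.

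Several of our tools have clear antecedents. Mladenovic et al. (2022, Theorem 5) observed that constraints turn the invariants of a team game into Lyapunov functions. In finite dimensions, Holding & Lestas (2021) showed that projected saddle dynamics with an interior equilibrium approach feasible unconstrained orbits. Our Proposition 1 is a weak-topology version of this invariance principle; see also Dafermos & Slemrod (1973).

Ruling out regular eigenfunctions is the idea behind the mixing criterion of Constantin et al. (2008). We also use a symmetry argument in the manner of Bruck (1975) and a resolvent estimate in the manner of Kato (1966). The nonlinear rigidity proof is a virial argument, a technique used to exclude small breathers in wave equations (Kowalczyk et al., 2017).

## 3 Preliminaries

Let $\mu$ be a data distribution whose support $X\subset\mathbb R^d$ is compact and convex. The WGAN (Arjovsky et al., 2017) is the game

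$$\min_\rho\ \max_{\operatorname{Lip}(D)\le1}\ L(\rho,D),\qquad L(\rho,D)=\int D\,d\mu-\int D\,d\rho .$$

The inner maximum is the Wasserstein distance $W_1(\rho,\mu)$. Adding a constant to $D$ has no effect, so in the population game we normalize critics to have mean zero. The equilibrium is $(\mu,0)$. Throughout, $\eta>0$ is the ratio of the critic's learning rate to the generator's.

### 3.1 Projected bilinear flows

Let $H$ be a Hilbert space, $A$ a bounded skew-adjoint operator, and $K\subset H$ a nonempty closed convex set with normal cones $N_K$. Consider

$$\dot z=Az-\nu,\qquad \nu\in N_K(z).\tag{1}$$

We use the following standard facts (Brézis, 1973, Theorem 3.1). Every initial point in $K$ gives a unique Lipschitz solution on $[0,\infty)$. Its right derivative exists everywhere and is the projection of $Az$ onto the tangent cone of $K$. The speed $v(t)=\|\dot z(t)\|$ is nonincreasing. The projection property gives $\langle\nu,\dot z\rangle=0$ and $\|\nu\|\le\|Az\|$.

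Define the *dissipation* $\delta=\langle\nu,z\rangle$. Then

$$\tfrac{d}{dt}\tfrac12\|z\|^2=-\delta,\qquad \langle\nu,\psi\rangle\le\delta\quad\text{for all }\psi\in K.\tag{2}$$

**Proposition 1.** *Suppose that $K\cap(-K)$ has dense span. Then every solution of (1) is bounded, and each of its weak limit points $z_\infty$ as $t\to\infty$ satisfies $e^{tA}z_\infty\in K$ for all $t\ge0$.*

### 3.2 The Natural Hidden Gradient flow for WGANs

**Assumption 1.** *$X$ has nonempty interior, and $\mu$ has a continuous density $p>0$ on $X$.*

We identify generators with their densities. For scalar functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Fix an optional cap $\bar\rho\in(\max p,\infty]$, and set

$$\mathcal P=\Big\{\rho\in L^2(\mu):0\le\rho\le\bar\rho,\ \int\rho\,dx=1\Big\},\qquad \mathcal D=\Big\{D:\operatorname{Lip}(D)\le1,\ \int D\,d\mu=0\Big\}.$$

The set $\mathcal D$ is compact in $C(X)$, so weak $L^2$ convergence and uniform convergence agree on it.

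The payoff is $L=\langle D,1-\rho/p\rangle$. This is the hidden representation of Mladenovic et al. (2022, Examples 2 and 3), for which their geometry is $L^2(\mu)$ for both players. Writing $\Pi$ for projection onto the current tangent cone, the NHG flow is

$$\dot\rho=\Pi_{\mathcal P}\big[D/p\big],\qquad \dot D=\eta\,\Pi_{\mathcal D}\big[1-\rho/p\big].\tag{D1}$$

Put $u=\rho-p$, $\omega=1/p$ and $z=(u,D)$. Then (D1) is (1) with

$$H=\{(u,D):\langle u,\omega\rangle=\langle D,1\rangle=0\},\qquad \|z\|^2=\|u\|^2+\|D\|^2/\eta,\qquad K=(\mathcal P-p)\times\mathcal D,$$

$$A(u,D)=\big(\omega(D-m),\,-\eta\omega u\big),\qquad m=\frac{\langle\omega^2,D\rangle}{\langle\omega^2,1\rangle}.\tag{3}$$

The scalar $m$ enforces conservation of mass and couples all the oscillators. If $\psi\in H$ has a bounded first component and a Lipschitz second component, then a small multiple of $\psi$ lies in $K\cap(-K)$. Such pairs are dense in $H$, so Proposition 1 applies.

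## 4 Convergence of the Natural Hidden Gradient Flow

### 4.1 Warm-up: A finite sample

Take distinct points $x_1,\dots,x_n$ with $p_i=p(x_i)>0$. Let $\rho_i=\rho_\theta(x_i)$ and $D_i=D_\phi(x_i)$ be the outputs of two $C^1$ models, with Jacobians $J_\theta$ and $J_\phi$. The empirical payoff is $\frac1n\sum_iD_i(1-\rho_i/p_i)$. The constraints are $\rho_i\ge0$ and $|D_i-D_j|\le|x_i-x_j|$. The projected NHG flow is

$$\dot\theta=J_\theta^\dagger\,\Pi\big[(D_i/p_i)_i\big],\qquad \dot\phi=\eta\,J_\phi^\dagger\,\Pi\big[(1-\rho_i/p_i)_i\big].\tag{D2}$$

For $\eta=1$ and inactive constraints, this is the flow of Mladenovic et al.

**Theorem 1.** *Consider a feasible, locally absolutely continuous solution of (D2) on $[0,\infty)$ along which both Jacobians have full row rank. For every $i$,*

$$\limsup_{t\to\infty}\ \big[\eta(\rho_i-p_i)^2+D_i^2\big]\le2\min_{j:\,p_j\ne p_i}|x_i-x_j|^2 .$$

Without constraints, the bracket would keep its initial value forever. With them, it is eventually controlled by the resolution of the sample, whatever the initialization. Two sinusoids of different frequencies can remain close only if both are small.

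### 4.2 The population game

A *plateau* of $p$ is a nonempty relatively open subset of $X$ on which $p$ is constant.

**Theorem 2.** *Under Assumption 1, fix any $\eta>0$ and $\bar\rho\in(\max p,\infty]$.*

1. *If $p$ has no plateau, every solution of (D1) satisfies $W_1(\rho_t,\mu)\to0$ and $\|D_t\|_\infty\to0$. If $\bar\rho<\infty$, then also $\|\rho_t-p\|\to0$.*
2. *If $p$ has a plateau, (D1) has periodic solutions with nonconstant generator arbitrarily close to the equilibrium.*

Thus every Gaussian mixture conditioned on $X$ is learned from every initialization, while the uniform distribution is not. The key step is that $A$ has an eigenvector with a continuous critic only when $p$ has a plateau. The proof applies verbatim on any compact connected metric space with more than one point and a finite reference measure of full support. It therefore also covers data on compact connected manifolds.

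### 4.3 Rates and models of finite capacity

We say that $p$ has *type $k$* if it has a $C^k$ extension to a neighborhood of $X$ and, at each point of $X$, some partial derivative of order between $1$ and $k$ is nonzero. Morse densities have type 2. By compactness, every nonconstant density that is analytic near $X$ has some finite type.

A *model of resolution $\varepsilon$* is a pair of closed convex sets $\mathcal P'\subset\mathcal P$ and $\mathcal D'\subset\mathcal D$ with two properties:

- every $\rho\in\mathcal P$ with $\operatorname{Lip}(\rho)\le\operatorname{Lip}(p)+1$ is within $\varepsilon$ of $\mathcal P'$ in $L^2(\mu)$;
- every $D\in\mathcal D$ is within $\varepsilon$ of $\mathcal D'$ in $L^2(\mu)$.

The sets being approximated are compact, so finite-dimensional models exist for every $\varepsilon>0$. In affine coordinates, running (D1) on such a model is projected NHG with finitely many parameters and infinitely many data points. The model need not contain $p$.

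**Theorem 3.** *Under Assumption 1, suppose that $p$ has type $k$ and $\bar\rho<\infty$. On any model of resolution $\varepsilon\ge0$, every solution of (D1) satisfies*

$$W_1(\rho_t,\mu)\le C\Big(\frac1t+\varepsilon\Big)^{1/(96k)}\qquad(t>0),$$

*where $C$ depends only on $X,p,k,\eta,\bar\rho$. For the full model with $\bar\rho=\infty$, the bound holds with $\varepsilon=0$ and with $C$ depending also on $\|\rho_0\|$.*

We have not optimized the exponent. The bound is uniform in time, so whatever cycles a finite model has must shrink as its resolution improves.

## 5 Replicator Dynamics in Wasserstein GANs

We now give the generator the Fisher geometry and drop Assumption 1. Write $\rho_t=e^{q_t}\mu$. Give the critic the geometry of $L^2(\pi)$, where $\pi=\mu/c$ for a continuous weight $c:X\to[1,2]$. In parameters, this is the metric tensor $\mathbb E_{x\sim\mu}[\nabla_\phi D\,\nabla_\phi D^{\mathsf T}/c(x)]$. The choice $c\equiv1$ is the NHG critic.

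In this section $\mathcal D$ denotes the 1-Lipschitz functions with $\int D\,d\pi=0$, and projections are taken in $L^2(\pi)$. The flow is

$$\dot q=D-m,\qquad m=\int De^q\,d\mu,\qquad \dot D=\eta\,\Pi_{\mathcal D}\big[c\,(1-e^q)\big].\tag{D3}$$

An initialization is *admissible* if $q_0$ is bounded, $\int e^{q_0}d\mu=1$ and $D_0\in\mathcal D$. Each admissible initialization gives a unique global solution (§A.3).

With $c\equiv1$, all the oscillators are identical, and they support traveling waves. Below, $x_1$ denotes the first coordinate of $x$.

**Proposition 2.** *Let $c\equiv1$, and suppose that $x_1$ has a bounded density under $\mu$. For every $\eta>0$, (D3) has periodic solutions with nonconstant generator arbitrarily close to the equilibrium.*

We break this symmetry with a linear tilt. The next assumption can be arranged by a rigid motion and a rescaling whenever $\mu$ is not a point mass.

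**Assumption 2.** *The convex support $X$ has diameter at most 1, $\min_Xx_1=0$, and $\sigma:=\mathbb E|x_1-y_1|>0$ for independent $x,y\sim\mu$.*

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Under Assumption 2, let $c(x)=1+x_1$ and $\eta\ge C_0\sigma^{-4}$. From every admissible initialization, the solution of (D3) satisfies $W_1(\rho_t,\mu)\to0$ and $\|D_t\|_\infty\to0$.*

The data distribution need not have a density, and the threshold does not depend on the initialization. By Proposition 2, a fast critic alone does not suffice.

The new difficulty is that the frequency of a nonlinear oscillator depends on its amplitude. Oscillators with different weights could therefore synchronize, possibly helped by the common force $m(t)$. We exclude this with an averaged identity. In it, a weighted energy and the contribution of $m$ have the same sign, and the remaining terms are cubic. The Lipschitz constraint lets us absorb those terms.

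## 6 Discussion

The two themes of Mladenovic et al., the choice of geometry and the effect of feasibility constraints, together give global convergence in the WGAN under the assumptions above. The geometry makes frequencies vary across space, and the critic's own constraint converts this variation into dissipation.

Our results do not cover discrete or stochastic steps, approximate enforcement of the Lipschitz constraint, or generators that move samples instead of densities. Nonlinear parametrizations enter only through Theorem 1. We also leave open the optimal rate in Theorem 3, the optimal threshold in Theorem 4, and the replicator flow on nonconvex supports.

## A Omitted Proofs

### A.1 Omitted proofs of Section 3

*Proof of Proposition 1.* By convexity $0\in K$, so (2) gives $\delta\ge0$. Hence $z$ and $\nu$ are bounded, and $\int_0^\infty\delta<\infty$.

Suppose that $z(t_j)\rightharpoonup z_\infty$ with $t_j\to\infty$. For $\psi\in K\cap(-K)$ we have $|\langle\nu,\psi\rangle|\le\delta$. These $\psi$ have dense span and $\nu$ is bounded, so $\nu(t_j+\cdot)\rightharpoonup0$ in $L^2(0,t;H)$ for each $t$. Therefore

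$$z(t_j+t)=e^{tA}z(t_j)-\int_0^te^{(t-s)A}\nu(t_j+s)\,ds\ \rightharpoonup\ e^{tA}z_\infty .$$

The set $K$ is weakly closed, so it contains the limit. ∎

### A.2 Omitted proofs of Section 4

*Proof of Theorem 1.* Put $u_i=\rho_i-p_i$. Since $JJ^\dagger=I$, the outputs solve (1) in $\mathbb R^{2n}$, with norm $\sum_i(u_i^2+D_i^2/\eta)$ and $A(u,D)_i=(D_i/p_i,-\eta u_i/p_i)$. The feasible set contains a neighborhood of zero. By Proposition 1, the unconstrained orbit of any limit point remains feasible. That orbit has the form

$$D_i(t)=a_i\cos(\sqrt\eta\,t/p_i+b_i),\qquad \sqrt\eta\,u_i(t)=a_i\sin(\sqrt\eta\,t/p_i+b_i).$$

If $p_i\ne p_j$, the time average of $(D_i-D_j)^2$ is $(a_i^2+a_j^2)/2$. Feasibility bounds this by $|x_i-x_j|^2$. So every limit point has $\eta u_i^2+D_i^2=a_i^2\le2|x_i-x_j|^2$. ∎

For the rest of this subsection, $H$ and $A$ are as in (3), complexified when necessary.

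**Lemma 1.** *Suppose that $p$ has no plateau. If $(u(t),D(t))=e^{tA}z$ satisfies $D(t)\in\mathcal D$ for all $t\ge0$, then $z=0$.*

*Proof.* Fix $\xi\in\mathbb R$. By the mean ergodic theorem, the projection of $z$ onto $\ker(A-i\xi)$ is

$$(u_\xi,D_\xi)=\lim_{T\to\infty}\frac1T\int_0^Te^{-i\xi t}e^{tA}z\,dt .$$

Since $\mathcal D$ is closed, convex and symmetric, the real and imaginary parts of $D_\xi$ lie in $\mathcal D$. The eigenvector equations are $\omega(D_\xi-m)=i\xi u_\xi$ and $-\eta\omega u_\xi=i\xi D_\xi$. Eliminating $u_\xi$ gives

$$(\eta-\xi^2p^2)\,D_\xi=\eta m,$$

and this holds everywhere on $X$ by continuity. There are two cases.

- If $\eta-\xi^2p^2$ vanishes somewhere, then $m=0$. So $D_\xi$ vanishes outside one level set of $p$. That set has empty interior, hence $D_\xi=0$.
- If $\eta-\xi^2p^2$ never vanishes, it has constant sign because $X$ is connected. Then $\int D_\xi\,d\mu=0$ forces $m=0$ and $D_\xi=0$.

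In both cases $u_\xi=0$ as well. Thus the spectral measure of $z$ has no atoms. By Wiener's theorem, the time average of $|\langle e^{tA}z,\psi\rangle|^2$ tends to zero for each $\psi\in H$.

Let $(\varphi_j)$ be a finite $\epsilon$-net of $\mathcal D$ in $L^2(\mu)$. Then $\|D\|^2\le\sum_j|\langle D,\varphi_j\rangle|+\epsilon\|D\|$. As $\epsilon$ is arbitrary, the time average of $\|D\|^2$ tends to zero. Finally,

$$\tfrac d{dt}\langle\omega u,D\rangle=\langle\omega^2(D-m),D\rangle-\eta\|\omega u\|^2,$$

so the time average of $\|u\|^2$ also tends to zero. Since $\|e^{tA}z\|$ is constant, $z=0$. ∎

We will need one more identity, valid on any closed convex product model. Each player's velocity is the projection of its update direction onto a cone. So the payoff $\ell(t)=L(\rho_t,D_t)$ satisfies $\dot\ell=\|\dot D\|^2/\eta-\|\dot u\|^2$. Since $\|\dot u\|\le C\|D\|$,

$$v^2=\dot\ell+2\|\dot u\|^2\le\dot\ell+C\|D\|^2.\tag{4}$$

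*Proof of Theorem 2.* (1) By Proposition 1 and Lemma 1, $z(t)\rightharpoonup0$. Compactness of $\mathcal D$ then gives $\|D_t\|_\infty\to0$ and

$$W_1(\rho_t,\mu)=\sup_{\varphi\in\mathcal D}\langle\omega u_t,\varphi\rangle\to0.$$

Now let $\bar\rho<\infty$. We have $\ell(t)\to0$. Integrating (4) over $[t,t+1]$ and using the monotonicity of $v$ gives $v(t)\to0$.

The cap provides $r>0$ with $\pm rK\subset K$. By (2), $|\langle\nu(t),z(s)\rangle|\le\delta(t)/r$ for all $s,t$. Hence, for every $h>0$,

$$\tfrac d{dt}\tfrac12\|z(t+h)-z(t)\|^2=-\langle\nu(t+h)-\nu(t),\,z(t+h)-z(t)\rangle\ge-\tfrac2r\big(\delta(t)+\delta(t+h)\big).$$

Also $\|z(s+h)-z(s)\|\le hv(s)\to0$ as $s\to\infty$. Integrating from $t$ to infinity yields

$$\|z(t+h)-z(t)\|^2\le\frac8r\int_t^\infty\delta,$$

uniformly in $h$. So $z(t)$ is Cauchy and converges strongly to its weak limit $0$.

(2) Suppose that $p=p_0$ on a plateau. Choose a nonzero Lipschitz function $f$ supported there with $\int f\,d\mu=0$. For small $a>0$,

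$$D_t=af\cos(\sqrt\eta\,t/p_0),\qquad \rho_t=p+\frac{af}{\sqrt\eta}\sin(\sqrt\eta\,t/p_0)$$

is feasible. It solves (1) with $m=0$ and $\nu=0$. ∎

To prove Theorem 3, we need two estimates on the unconstrained flow. For $\psi=(\psi_1,\psi_2)$ and $z$ in $H$, define

$$\|\psi\|_{\rm L}=\|\psi_1\|_\infty+\operatorname{Lip}(\psi_1)+\operatorname{Lip}(\psi_2),$$

$$[z]=\sup\big\{|\langle z,(0,\varphi)\rangle|:\ \langle\varphi,1\rangle=0,\ \|\varphi\|_{H^1(X)}\le1\big\}.$$

The second quantity is a Hilbert seminorm.

**Lemma 2.** *If $p$ is Lipschitz, then $\|e^{tA}\psi\|_{\rm L}\le C(1+|t|)^2\|\psi\|_{\rm L}$ for all $t\in\mathbb R$.*

*Proof.* Along the orbit, $\zeta=\psi_1+i\psi_2/\sqrt\eta$ satisfies $\dot\zeta=-i\sqrt\eta\,\omega\zeta-\omega m$. Thus

$$\zeta(t)=e^{-i\sqrt\eta\,\omega t}\zeta(0)-\omega\int_0^te^{-i\sqrt\eta\,\omega(t-s)}m(s)\,ds .$$

By unitarity, $|m(s)|\le C\|\psi\|_{\rm L}$. Each exponential has modulus one and Lipschitz constant at most $C|t|$. The bound follows. ∎

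**Lemma 3.** *Suppose that $p$ has type $k$, and let $\beta=1/(12k)$. For all $z\in H$ and $\tau\ge1$,*

$$\frac1\tau\int_0^\tau[e^{tA}z]^2\,dt\le C\tau^{-2\beta}\|z\|^2 .$$

*Proof.* Fix $\lambda\in[\min p^2,\max p^2]$ and $h\in(0,1]$. Put

$$y=p^2-\lambda,\qquad R=\frac1{y-ih},\qquad F=\int R\,d\mu .$$

Note that $|F|\ge\operatorname{Im}F=h\|R\|^2$. All constants below are independent of $\lambda$ and $h$.

*Step 1: thin level sets.* We claim that for $0<r\le1$,

$$\|\varphi\mathbf 1_{|y|\le r}\|^2\le Cr^{1/k}\|\varphi\|_{H^1}^2.\tag{5}$$

Each point of $X$ lies in an open box on which $|\partial_e^jp|$ is bounded below, for some $1\le j\le k$ and some edge direction $e$ of the box. The sublevel lemma states that $|f^{(j)}|\ge a$ on an interval implies $|\{|f|\le r\}|\le C_j(r/a)^{1/j}$ (see Carbery et al., 1999). So each line of the box parallel to $e$ meets $\{|p-\sqrt\lambda|\le r/\min p\}$ in length at most $Cr^{1/k}$. This set contains $\{x\in X:|y|\le r\}$.

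Extend $\varphi$ boundedly to $H^1(\mathbb R^d)$. On almost every such line, $\sup|\varphi|^2\le C\int(|\varphi|^2+|\partial_e\varphi|^2)$. Integrating over lines and covering $X$ by finitely many boxes proves (5).

*Step 2: the mass constraint creates no sharp resonance.* We claim that

$$h\|R\|/|F|\le Ch^{1/4}.\tag{6}$$

Let $c_1>0$ be a small constant. If $\|R\|^2\ge c_1h^{-1/2}$, then (6) follows from $|F|\ge h\|R\|^2$.

Suppose instead that $\|R\|^2<c_1h^{-1/2}$. Apply the $L^1$ Poincaré inequality on $X$ to the truncation of $y/h$ to $[-1,1]$. It gives

$$\min\{\mu(y>h),\mu(y<-h)\}\le C\mu(|y|\le h)/h .$$

Moreover $\mu(|y|\le h)\le2h^2\|R\|^2$. So one of the sets $\{y\le h\}$ and $\{y\ge-h\}$, call it $E$, has $\mu(E)\le Ch\|R\|^2\le Cc_1$. By Cauchy–Schwarz,

$$\int_E|R|\,d\mu\le Ch^{1/2}\|R\|^2\le Cc_1.$$

Outside $E$, the function $\operatorname{Re}R=y/(y^2+h^2)$ has constant sign and modulus at least $1/(2\max p^2)$. For small $c_1$, it follows that $|F|$ is bounded below by a positive constant. This proves (6).

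*Step 3: a resolvent bound.* On mean-zero functions, let $Sf=p^2f-\int p^2f\,d\mu$. This operator is self-adjoint with spectrum in $[\min p^2,\max p^2]$. For mean-zero $\varphi$, solving the resolvent equation gives

$$f:=h(S-\lambda-ih)^{-1}\varphi=hR\varphi-\frac{hR}{F}\int R\varphi\,d\mu .$$

Split $\varphi$ according to whether $|y|\le r$. Use $h|R|\le1$ and $h\|R\|^2\le|F|$ on the first part, and $|R|\le1/r$ on the second. This gives

$$\|f\|\le2\|\varphi\mathbf 1_{|y|\le r}\|+\frac1r\Big(h+\frac{h\|R\|}{|F|}\Big)\|\varphi\| .$$

With $r=h^{1/6}$, (5) and (6) yield $\|f\|\le Ch^\beta\|\varphi\|_{H^1}$. Hence the spectral measure of $\varphi$ for $S$ gives mass at most $Ch^{2\beta}\|\varphi\|^2_{H^1}$ to every interval of length $h$.

*Step 4: return to time.* From (3),

$$-A^2(0,\varphi)=(0,\eta\omega^2(\varphi-m))=(0,\eta S^{-1}\varphi).$$

So the map $\xi\mapsto\eta/\xi^2$ sends the spectral measure of $(0,\varphi)$ for $iA$ to that of $\varphi$ for $S$. This map is Lipschitz on the support, so the same interval bound holds for $iA$.

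Let $\mathcal R_\xi=(h+i\xi-A)^{-1}$. Summing over consecutive intervals of length $h$ gives $\|\mathcal R_\xi^*(0,\varphi)\|\le Ch^{\beta-1}\|\varphi\|_{H^1}$ for all real $\xi$. Equivalently, $[\mathcal R_\xi z]\le Ch^{\beta-1}\|z\|$. Two applications of Plancherel's theorem give

$$\int_0^\infty t^2e^{-2ht}[e^{tA}z]^2dt=\frac1{2\pi}\int[\mathcal R_\xi^2z]^2d\xi\le Ch^{2\beta-2}\int\|\mathcal R_\xi z\|^2d\xi\le Ch^{2\beta-3}\|z\|^2 .$$

Take $h=1/\tau$, keep only $t\in[\tau,2\tau]$, and replace $z$ by $e^{-\tau A}z$. ∎

*Proof of Theorem 3.* The trajectory is bounded: by the cap if $\bar\rho<\infty$, and by (2) for the full model. So $\nu$ and $\ell$ are bounded too.

Let $K'=(\mathcal P'-p)\times\mathcal D'$ and $r=\min\{1,\min p,\bar\rho-\max p\}$. Every $\psi\in H$ with $\|\psi\|_{\rm L}\le r$ lies within $C\varepsilon$ of $K'$. Apply (2) on $K'$, and set $\delta_\varepsilon=\delta+C\varepsilon$ with $C$ large enough. We obtain

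$$\delta_\varepsilon\ge0,\qquad|\langle\nu,\psi\rangle|\le\delta_\varepsilon\|\psi\|_{\rm L}/r,\qquad\int_0^T\delta_\varepsilon\le C(1+\varepsilon T).\tag{7}$$

For $\varphi\in\mathcal D$,

$$\int\varphi\,(p-\rho)\,dx=\langle Az,(0,\varphi)\rangle=\langle\dot z+\nu,(0,\varphi)\rangle.$$

Also $\delta=-\langle\dot z,z\rangle\le Cv$. Hence

$$W_1(\rho_T,\mu)\le C(v(T)+\varepsilon).\tag{8}$$

Let $\kappa=1/T+\varepsilon$. We may assume $\kappa\le1$, since $W_1\le\operatorname{diam}X$. Put $\tau=\kappa^{-1/4}\in[1,T]$. By (7), some interval $I=[t_0,t_0+\tau]\subset[0,T]$ satisfies $\int_I\delta_\varepsilon\le C\tau\kappa$.

For $t\in I$, pair Duhamel's formula with $(0,D_t)$. Lemma 2 and (7) give

$$\frac{\|D_t\|^2}{\eta}=\langle e^{(t-t_0)A}z(t_0),(0,D_t)\rangle-\int_{t_0}^t\langle\nu(s),e^{(s-t)A}(0,D_t)\rangle\,ds\le C[e^{(t-t_0)A}z(t_0)]+C\tau^3\kappa .$$

Average (4) over $I$, and use Lemma 3 and the monotonicity of $v$:

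$$v(T)^2\le C\big(\tau^{-1}+\tau^{-\beta}+\tau^3\kappa\big)\le C\kappa^{\beta/4}.$$

Together with (8), this proves the theorem, because $\beta/8=1/(96k)$. ∎

### A.3 Omitted proofs of Section 5

*Well-posedness of (D3).* For a continuous path $D$ in $\mathcal D$, the generator equation has the solution

$$q_t=q_0+\int_0^tD_s\,ds-\log\int\exp\Big(q_0+\int_0^tD_s\,ds\Big)d\mu .$$

This is bounded on each interval $[0,T]$. So for two paths, the forcing terms $f=\eta c(1-e^q)$ satisfy $\|f_t-\tilde f_t\|\le C_T\int_0^t\|D_s-\tilde D_s\|\,ds$ in $L^2(\pi)$.

For square-integrable $f$, the inclusion $\dot D+N_{\mathcal D}(D)\ni f$ has a unique absolutely continuous solution. Two solutions with the same initial point satisfy $\|D_t-\tilde D_t\|\le\int_0^t\|f_s-\tilde f_s\|\,ds$ (Brézis, 1973, Chapter III). Picard iteration therefore gives a unique solution of (D3) on every $[0,T]$. ∎

We use the functions

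$$\Phi(q)=e^q-1-q,\qquad\Psi(q)=qe^q-e^q+1 .$$

They satisfy $\Phi+\Psi=q(e^q-1)$. For $|q|\le1$, both are comparable to $q^2$, and $|\Phi-\Psi|\le C|q|^3$.

*Proof of Proposition 2.* The equation $\ddot Q=\eta(1-e^Q)$ conserves $\frac12\dot Q^2+\eta\Phi(Q)$. Its small nonzero solutions are periodic, with periods $T$ tending to $2\pi/\sqrt\eta$. Over a period, $e^Q$ has mean 1, while $\dot Q$ and $\dot Qe^Q$ have mean 0.

Let $\vartheta$ be the distribution function of $x_1$. It is Lipschitz, and $\vartheta(x_1)$ is uniform on $[0,1]$. Set

$$q_t(x)=Q(t+T\vartheta(x_1)),\qquad D_t(x)=\dot Q(t+T\vartheta(x_1)).$$

Then $\int e^qd\mu=1$ and $m=\int D\,d\mu=0$. For small amplitude, $\operatorname{Lip}(D_t)\le1$. So this pair solves (D3). ∎

From now on, Assumption 2 holds, $c=1+x_1$, and $C$ denotes absolute constants. Note that $\mu/2\le\pi\le\mu$ and $\sigma\le1$.

**Lemma 4 (Rigidity).** *There is an absolute constant $c_0\in(0,1/9]$ such that the following holds whenever $0<\gamma\le c_0\sigma^2$. Let $q,D$ be continuous on $[0,\infty)\times X$ and satisfy*

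$$\dot q=D-m,\qquad\dot D=c(1-e^q),\qquad m=\int De^qd\mu,\qquad\int e^qd\mu=1,\qquad\int D\,d\pi=0.\tag{9}$$

*If $|q|$, $|D|$, $\operatorname{Lip}(q_t)$ and $\operatorname{Lip}(D_t)$ are at most $9\gamma$ at all times, then $q=D=0$.*

*Proof.* Let $\mathsf M[f]$ be the limit of $\frac1T\int_0^Tf$ along a fixed free ultrafilter of integers $T$. This is a positive linear functional on bounded continuous functions, and it vanishes on derivatives of bounded functions. All functions below are Lipschitz in $x$ uniformly in $t$, so $\mathsf M$ commutes with integration over $X$. Define

$$e(x)=\mathsf M[\Phi(q(x))]\ge0,\qquad\Lambda(x)=\mathsf M\big[\tfrac12(D(x)-m)^2-c(x)\Psi(q(x))\big].$$

*Step 1: reduction to one variable.* For $x,y\in X$, write $\Delta f=f(y)-f(x)$. By (9) and Taylor expansion,

$$\begin{aligned}\tfrac d{dt}\big(q(x)\Delta D\big)&=(D(x)-m)\,\Delta D+q(x)\,\Delta\big(c(1-e^q)\big)\\&=\Delta\big(\tfrac12(D-m)^2-c\Psi(q)\big)-\Phi(q(x))\,\Delta c+O(|x-y|^2),\end{aligned}$$

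uniformly in time. Here we used $\Psi'(q)=qe^q$ and $\Psi+q(1-e^q)=-\Phi$. Applying $\mathsf M$ gives

$$\Lambda(y)-\Lambda(x)=e(x)(y_1-x_1)+O(|x-y|^2).$$

The segment from $x$ to $y$ lies in $X$. Subdividing it yields

$$\Lambda(y)-\Lambda(x)=(y_1-x_1)\int_0^1e(x+r(y-x))\,dr .$$

Thus $\Lambda(x)=\lambda(x_1)$ for a function $\lambda$ on $[0,b]$, where $b=\max_Xx_1>0$. Using a segment that spans $[0,b]$ shows that $\lambda$ is $C^1$. Letting $y\to x$ along a segment with $y_1\ne x_1$ shows that $e(x)=\lambda'(x_1)$. From now on we write $e(s)=\lambda'(s)$.

*Step 2: the virial inequality.* Applying $\mathsf M$ to $\frac d{dt}(qD)$ gives

$$\mathsf M[(D-m)D]=c\,\mathsf M[\Phi(q)+\Psi(q)].\tag{10}$$

Substituting this into the definition of $\Lambda$,

$$2\lambda(x_1)=\mathsf M[m^2]-\mathsf M[mD(x)]+c(x)\,\mathsf M[\Phi(q(x))-\Psi(q(x))].\tag{11}$$

Choose $\bar s$ so that $\int(x_1-\bar s)\,d\pi=0$, and set

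$$\kappa(s)=\int_{x_1>s}(x_1-\bar s)\,d\pi=\int_{x_1\le s}(\bar s-x_1)\,d\pi\ge0,$$

$$I=\int_0^be(s)\kappa(s)\,ds,\qquad Z=\int\mathsf M[|q|^3]\,d\mu,\qquad a(t)=\int D_t\,d\mu .$$

Integrate (11) against the signed measure $(x_1-\bar s)\pi=\mu-(1+\bar s)\pi$, which has total mass zero. Since $\int D\,d\pi=0$, we obtain

$$2I=-\mathsf M[ma]+\int(x_1-\bar s)\,\mathsf M[\Phi(q)-\Psi(q)]\,d\mu\le-\mathsf M[ma]+CZ .$$

Let $G(t)=\int\Phi(q_t)\,d\mu=-\int q_t\,d\mu$. Then $\dot G=m-a$, so

$$\mathsf M[ma]=\mathsf M[a^2]+\mathsf M[a\dot G]=\mathsf M[a^2]-\mathsf M[\dot aG].$$

Since $\dot a=\int c(1-e^q)\,d\mu$, Hölder's inequality gives

$$|\dot aG|\le C\int|q|\,d\mu\int q^2d\mu\le C\int|q|^3d\mu .$$

Therefore $\mathsf M[ma]\ge-CZ$, and

$$I\le CZ.\tag{12}$$

*Step 3: absorbing the cubic term.* Put $w=\kappa(\bar s)=\frac12\int|x_1-\bar s|\,d\pi$. Then $\sigma/8\le w\le\min\{\bar s,b-\bar s\}$.

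Fix $x\in X$ with $x_1\ge\bar s$. Join it to a point of $X$ whose first coordinate is 0. Parametrize this segment by its first coordinate $s$, so that its speed is at most $1/w$. Let $g(s)$ be the value of $\mathsf M[|q|^3]$ along the segment. The bounds on $|q|$ and $\operatorname{Lip}(q)$, together with Step 1, give

$$g(s)\le C\gamma\,e(s),\qquad|g(s)-g(s')|\le\frac{C\gamma}{w}|s-s'|\,\big(e(s)+e(s')\big).$$

Compare $g(x_1)$ with the average of $g$ over $[\bar s-w/2,\bar s]$. This yields

$$\mathsf M[|q(x)|^3]\le\frac{C\gamma}w\int_{\bar s-w/2}^{x_1}e(s)\,ds .$$

If $x_1<\bar s$, join $x$ to a point whose first coordinate is $b$. The same bound then holds with the interval $[x_1,\bar s+w/2]$.

Integrate these bounds against $\mu$. The weight given to $e(s)$ is the mass of those $x$ whose interval contains $s$. For almost every $s$, this mass is at most $4\kappa(s)/w$:

- If $|s-\bar s|\le w/2$, then $\kappa(s)\ge w-|s-\bar s|\ge w/2$, and the mass is at most 1.
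- If $s>\bar s+w/2$, the mass is $\mu(x_1>s)\le2\pi(x_1>s)\le4\kappa(s)/w$.
- The case $s<\bar s-w/2$ is symmetric.

Consequently,

$$Z\le C\gamma w^{-2}I\le C\gamma\sigma^{-2}I.\tag{13}$$

*Step 4: conclusion.* For $c_0$ small enough, (12) and (13) force $Z=0$. By Hölder's inequality, $\int\mathsf M[q^2]\,d\mu=0$. Integrating (10) against $\pi$ then gives $\int\mathsf M[D^2]\,d\pi=0$. So the energy

$$V=\int\Phi(q)\,d\mu+\frac12\int D^2d\pi$$

has $\mathsf M[V]=0$. By (9),

$$\dot V=\int(e^q-1)(D-m)\,d\mu+\int D(1-e^q)\,d\mu=0.$$

Hence $V\equiv0$, and $q=D=0$. ∎

*Proof of Theorem 4.* Let $C_0=c_0^{-2}$ and $\gamma=\eta^{-1/2}\le c_0\sigma^2$. Use $\sqrt\eta\,t$ as the new time and $\gamma D$ as the new critic. The flow becomes

$$\dot q=D-m,\qquad\dot D=c(1-e^q)-\nu,\qquad\nu\in N_{\gamma\mathcal D}(D),$$

where the normal cone is taken in the mean-zero subspace of $L^2(\pi)$. Since $\operatorname{diam}X\le1$, we have $|D|\le\gamma$ and $|D-m|\le\gamma$.

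The computation in Step 4 above now gives $\dot V=-\delta$, where $\delta=\int\nu D\,d\pi\ge0$. Thus $\delta$ is integrable. As in (2), $|\int\nu\varphi\,d\pi|\le\delta\operatorname{Lip}(\varphi)/\gamma$ for every Lipschitz $\varphi$. So for $s<t$,

$$\Big|\int\varphi\,(D_t-D_s)\,d\pi-\int_s^t\!\!\int\varphi\,d(\mu-\rho_r)\,dr\Big|\le\frac{\operatorname{Lip}(\varphi)}\gamma\int_s^t\delta.\tag{14}$$

Taking $\varphi=D_t-D_s$ gives

$$\int(D_t-D_s)^2d\pi\le4\gamma(t-s)+2\int_s^t\delta.$$

The $L^2(\pi)$ and uniform topologies agree on the compact set $\gamma\mathcal D$. Hence $t\mapsto D_t$ is uniformly continuous in $C(X)$.

Let $t_j\to\infty$. After passing to a subsequence, $D_{t_j+t}\to D^*_t$ locally uniformly on $[0,\infty)\times X$, and $\rho_{t_j}$ converges weakly to a probability measure $\rho_0^*$. The explicit formula for the generator then shows that

$$\rho_{t_j+t}\to\rho^*_t=\exp\Big(\int_0^t(D^*_r-m^*_r)\,dr\Big)\rho_0^*,\qquad m_t^*=\int D^*_t\,d\rho^*_t .$$

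Passing to the limit in (14) gives the identity of measures

$$(D_t^*-D_s^*)\,\pi=\int_s^t(\mu-\rho_r^*)\,dr.\tag{15}$$

This identity forces the limiting generator to be regular. Define

$$J_s=\int_s^{s+1}\exp\Big(\int_s^r(D^*_{r'}-m^*_{r'})\,dr'\Big)dr .$$

For $t=s+1$, the right side of (15) is $\mu-J_s\rho_s^*$. Hence $\rho_s^*=e^{q_s^*}\mu$ with

$$q_s^*=\log\Big(1-\frac{D^*_{s+1}-D^*_s}{c}\Big)-\log J_s .$$

Both $|\log J_s|$ and $\operatorname{Lip}(\log J_s)$ are at most $\gamma$. The fraction is bounded by $2\gamma\le1/2$ and has Lipschitz constant at most $4\gamma$. So $q^*$ is continuous, with $|q^*|\le5\gamma$ and $\operatorname{Lip}(q_s^*)\le9\gamma$.

By (15) and the formula for $\rho_t^*$, the pair $(q^*,D^*)$ satisfies the time-integrated form of (9) $\mu$-almost everywhere. By continuity it satisfies (9) on all of $X=\operatorname{supp}\mu$. Lemma 4 gives $\rho_0^*=\mu$ and $D_0^*=0$.

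Thus every sequence $t_j\to\infty$ has a subsequence along which $\rho_{t_j}\to\mu$ weakly and $D_{t_j}\to0$ uniformly. On the compact set $X$, weak convergence is equivalent to convergence in $W_1$, which completes the proof. ∎
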